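# A short proof of asymptotic normality of relative entropy in multivariate density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the central limit theorem of Berlinet, Györfi and van der Meulen for the relative entropy error of Barron's density estimate. As in their theorem, the density has finite relative entropy with respect to a reference density and its support satisfies a boundary condition. We also make explicit a condition on the partitions which the original proof uses tacitly, and show that it is necessary. The argument consists of one martingale estimate and one application of Lyapunov's theorem.

## I Introduction

The relative entropy error of a histogram-type estimate is a sum of functions of the cell counts. A limit law for this sum meets two obstacles. The counts are dependent, and the logarithm is poorly approximated by a polynomial on cells with few observations.

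Berlinet, Györfi and van der Meulen (1997) overcame both obstacles for the estimate of Barron (1988). They first replace the error by a quadratic statistic, controlling the remainder with Hoeffding's covariance formula, Mallows' multinomial inequality and Bennett's inequality. They then prove a joint limit theorem for the Poissonized quadratic statistic and the sample size. Finally they return to a fixed sample size through a result of Beirlant, Györfi and Lugosi (1994), which rests on Fourier inversion. Berlinet (1999) surveys such techniques, and general limit theorems for multinomial sums are given by Morris (1975) and by Quine and Robinson (1984).

The purpose of this note is to prove the theorem without any of these steps. We compare the error directly, in $L_1$, with a sum of independent variables whose third moments are uniformly bounded. The comparison comes from two inequalities for the effect of one additional observation. They hold for arbitrary cell probabilities, so the comparison needs no truncation and no separate treatment of sparse cells.

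## II Relative entropy and Barron's estimate

Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$ with Lebesgue densities $f$ and $g$, and write

$$D(f,g)=\int f(x)\ln\frac{f(x)}{g(x)}\,dx .$$

Put $S_\mu=\{x:f(x)\neq0\}$ and denote its closure by $\bar S_\mu$. The observations $X_1,X_2,\dots$ are independent with law $\mu$, and $\mu_n$ is the empirical measure of the first $n$ of them.

For each $n$, divide $\mathbb R^d$ into Borel cells $A_{n1},\dots,A_{nm_n}$, each of $\nu$-measure $h_n=1/m_n$. The original paper takes rectangles, but we shall not need this. Let $A_n(x)$ be the cell containing $x$. Barron's estimate is

$$f_n(x)=\bigl(n\mu_n(A_n(x))+1\bigr)\,a_n\,g(x),\qquad a_n=\frac1{nh_n+1}. \tag{1}$$

Its consistency in relative entropy was studied by Barron, Györfi and van der Meulen (1992) under the conditions $D(f,g)<\infty$ and

$$h_n\to0,\qquad nh_n\to\infty. \tag{2}$$

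Suppressing the index $n$, we write

$$m=m_n,\qquad p_j=\mu(A_{nj}),\qquad \lambda_j=np_j,\qquad B_j(k)=\#\{i\le k: X_i\in A_{nj}\}.$$

For $\lambda,u>0$ let

$$\varphi(\lambda,u)=u-\lambda-\lambda\ln\frac u\lambda,\qquad \varphi(0,u)=u,$$

and define

$$T_k=\sum_{j=1}^m\varphi\bigl(\lambda_j,B_j(k)+1\bigr),\qquad k\ge0.$$

Only the number of observations varies with $k$. The cells and the $\lambda_j$ stay fixed. If $D(f,g)<\infty$, then (1) gives

$$D(f,f_n)=D(f,g)-\ln a_n-\sum_{j=1}^m p_j\ln\bigl(B_j(n)+1\bigr).$$

Since $\sum_jB_j(n)=n$, the difference $nD(f,f_n)-T_n$ is not random. Hence

$$n\sqrt{2h_n}\,\bigl[D(f,f_n)-ED(f,f_n)\bigr]=\sqrt{2/m}\,(T_n-ET_n). \tag{3}$$

We shall compare $T_n$ with $T_N$, where $N$ is a Poisson($n$) variable independent of the observations.

The work closest to ours in method is that of Canonne, Sun and Suresh (2023) on concentration for the add-one estimate of a discrete distribution. They use the same statistic, the same coupling of binomial and Poisson counts, and the elementary bounds (7) and (9) below. In our notation they obtain $ET_N-ET_n\le 311+160\,m/\sqrt n$. Our Lemma 2 gives a bound of this order for $E|T_N-T_n|$, which is what allows a limit law to be transferred. The general idea of removing Poissonization by examining the effect of one added point is familiar from Kesten and Lee (1996) and Penrose and Yukich (2001).

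## III Asymptotic normality

**Theorem 1** (Berlinet, Györfi and van der Meulen). *Assume (2), $D(f,g)<\infty$ and $\nu(\bar S_\mu-S_\mu)=0$. Let the partitions be such that*

$$n\mu(A_n(x))\to0\quad\text{in $\nu$-measure on }\mathbb R^d-\bar S_\mu. \tag{4}$$

*Then*

$$n\sqrt{2h_n}\,\bigl[D(f,f_n)-ED(f,f_n)\bigr]\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=\nu(S_\mu)>0 .$$

**Remark 1.** Condition (4) is not printed in the original statement. The original proof uses a stronger property in its Lemma 2, namely that $\mu(A_n(x))=0$ for all large $n$ whenever $x\notin\bar S_\mu$. Condition (4) holds in each of the following cases.

(i) The diameter of $A_n(x)$ tends to $0$ for $\nu$-almost every $x$. Indeed, the complement of $\bar S_\mu$ is open and $\mu$-null.

(ii) $\nu(S_\mu)=1$, with arbitrary partitions. The condition is then void.

(iii) $d=1$ and the cells are intervals. Each component $I$ of the open set $\mathbb R-\bar S_\mu$ meets at most two cells not contained in $I$, so $\nu\{x\in I:\mu(A_n(x))>0\}\le\min(2h_n,\nu(I))$. The sum over the components tends to $0$ by dominated convergence.

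Remark 2 shows that the conclusion is false whenever (4) fails. Theorem 1 therefore covers every case in which the printed statement is true.

**Proof of Theorem 1.** We use two lemmas, which are proved in Section IV. The first concerns a single cell. For a Poisson variable $M$ with mean $\lambda\ge0$, put

$$Y_\lambda=\varphi(\lambda,M+1),\qquad v(\lambda)=\operatorname{Var}(Y_\lambda).$$

**Lemma 1.** *We have $\sup_{\lambda\ge0}E|Y_\lambda|^3<\infty$. The function $v$ is bounded and continuous on $[0,\infty)$, with $v(0)=0$ and $v(\lambda)\to1/2$ as $\lambda\to\infty$.*

The second concerns the change of sample size.

**Lemma 2.** *For all $n,m\ge1$ and all cell probabilities $p_1,\dots,p_m$,*

$$E|T_N-T_n|\le 14+\frac{8m}{\sqrt n}.$$

By (2), this bound is $o(\sqrt m)$. It also bounds $|ET_N-ET_n|$, so in view of (3) it is enough to show that

$$\sqrt{2/m}\,(T_N-ET_N)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2). \tag{5}$$

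The counts $B_j(N)$ are independent Poisson variables with means $\lambda_j$. The left side of (5) is thus a sum of $m$ independent centered variables. By Lemma 1, their third absolute moments add up to $O(m^{-1/2})$. Their variances add up to

$$\sigma_n^2=\frac2m\sum_{j=1}^m v(\lambda_j)=\int 2v\bigl(n\mu(A_n(x))\bigr)\,\nu(dx). \tag{6}$$

For each fixed $K$,

$$\mu\{x:n\mu(A_n(x))\le K\}=\sum_{j:\,\lambda_j\le K}p_j\le \frac{Km}{n}\to0 .$$

On $S_\mu$ the finite measure $\nu$ is absolutely continuous with respect to $\mu$, so $n\mu(A_n(x))\to\infty$ in $\nu$-measure there. Outside $S_\mu$, the same function tends to $0$ in $\nu$-measure, by (4) and the boundary condition. Lemma 1 and bounded convergence now give $\sigma_n^2\to\nu(S_\mu)$. This limit is positive, since $D(f,g)<\infty$ implies $\mu\ll\nu$. Lyapunov's central limit theorem yields (5). $\square$

**Remark 2: Necessity of (4).** Keep all the hypotheses except (4). The part of the integral (6) over $S_\mu$ still tends to $\nu(S_\mu)$. Hence $\sigma_n$ stays bounded and bounded away from zero, and the same proof shows that (3), divided by $\sigma_n$, is asymptotically standard normal. The conclusion of Theorem 1 therefore forces the part of (6) outside $S_\mu$ to tend to $0$. For $\lambda>0$ the variable $Y_\lambda$ is not constant, so Lemma 1 gives $\inf_{\lambda\ge\eta}v(\lambda)>0$ for every $\eta>0$. Condition (4) follows by Markov's inequality.

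The condition can fail for rectangles. Let $\nu$ be uniform on $[0,1]^2$, let $\mu$ be uniform on $[0,1]\times[0,1/2]$, and take vertical strips as cells. Then every $\lambda_j$ equals $nh_n$, and the limiting variance is $1$ although $\nu(S_\mu)=1/2$.

## IV Proofs of the lemmas

**Proof of Lemma 1.** The inequalities $1-1/t\le\ln t\le t-1$ give

$$0\le\varphi(\lambda,u)\le\frac{(u-\lambda)^2}{u}. \tag{7}$$

For $\lambda\le1$ it follows that $0\le Y_\lambda\le M+1$, and the third moment is bounded. For $\lambda>1$ we use

$$\frac{P(M=i)}{(i+1)^3}\le\frac{6\,P(M=i)}{(i+1)(i+2)(i+3)}=\frac{6\,P(M=i+3)}{\lambda^3}.$$

Together with (7), this gives $EY_\lambda^3\le6\lambda^{-3}E(M-\lambda-2)^6$. The right side is bounded because $E(M-\lambda)^6=15\lambda^3+25\lambda^2+\lambda$.

Consequently $v$ is bounded and the family $\{Y_\lambda^2\}$ is uniformly integrable, so convergence of $Y_\lambda$ in law implies convergence of its variance. For each $i$, both $P(M=i)$ and $\varphi(\lambda,i+1)$ are continuous in $\lambda\ge0$. Hence $v$ is continuous, and $v(0)=0$ because $Y_0=1$. Finally, Taylor's formula at $u=\lambda$ gives

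$$Y_\lambda=\frac12\left(\frac{M+1-\lambda}{\sqrt\lambda}\right)^2\left(\frac\lambda\xi\right)^2$$

with $\xi$ between $\lambda$ and $M+1$. As $\lambda\to\infty$, we have $\xi/\lambda\to1$ in probability, so $Y_\lambda$ converges in law to $Z^2/2$ with $Z$ standard normal. Thus $v(\lambda)\to\operatorname{Var}(Z^2/2)=1/2$. $\square$

**Proof of Lemma 2.** Let $J$ be the index of the cell containing $X_{k+1}$. Then

$$T_{k+1}-T_k=1-V_k,\qquad\text{where}\quad V_k=\lambda_J\int_{B_J(k)+1}^{B_J(k)+2}\frac{dt}t .$$

Bounding the integrand from below, and applying the Cauchy–Schwarz inequality to the integral, we get respectively

$$\frac1{V_k}\le\frac{B_J(k)+2}{\lambda_J},\qquad V_k^2\le\frac{\lambda_J^2}{(B_J(k)+1)(B_J(k)+2)}. \tag{8}$$

Also, when $p_j>0$, the identity $\binom ki\frac1{(i+1)(i+2)}=\binom{k+2}{i+2}\frac1{(k+1)(k+2)}$ gives

$$E\,\frac1{(B_j(k)+1)(B_j(k)+2)}\le\frac1{(k+1)(k+2)\,p_j^2}. \tag{9}$$

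The index $J$ is independent of $X_1,\dots,X_k$ and equals $j$ with probability $p_j=\lambda_j/n$. The first inequality in (8) therefore implies

$$E(1/V_k\mid X_1,\dots,X_k)\le\sum_{j=1}^m\frac{B_j(k)+2}{n}=\frac{k+2m}n .$$

Put $U_k=E(V_k\mid X_1,\dots,X_k)$. Applying Jensen's inequality to the last display, and (9) to the second inequality in (8), we obtain

$$U_k\ge\frac n{k+2m},\qquad \sqrt{EV_k^2}\le\frac n{k+1}. \tag{10}$$

Now fix an integer $l\ge0$ and set

$$\delta=|l-n|,\qquad \varepsilon=\frac{\delta+2m}n+\frac\delta{l+1}.$$

Let $k$ range over the $\delta$ integers with $\min(l,n)\le k<\max(l,n)$. For these $k$,

$$\frac n{k+2m}\ge\frac n{n+\delta+2m}\ge1-\varepsilon,\qquad \frac n{k+1}\le\max\Bigl(1,\frac n{l+1}\Bigr)\le1+\varepsilon .$$

So (10) gives $U_k\ge1-\varepsilon$ and $EU_k=EV_k\le\sqrt{EV_k^2}\le1+\varepsilon$. It follows that

$$E|1-U_k|\le\varepsilon+E(U_k-1+\varepsilon)\le3\varepsilon$$

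and, since conditional expectation minimizes the mean square error,

$$E(U_k-V_k)^2\le E(1-V_k)^2\le1-2(1-\varepsilon)+(1+\varepsilon)^2=4\varepsilon+\varepsilon^2 .$$

The variables $U_k-V_k$ are martingale differences, and hence orthogonal. Therefore

$$
\begin{aligned}
E|T_l-T_n|&\le\sum_kE|1-U_k|+E\Bigl|\sum_k(U_k-V_k)\Bigr|\\
&\le3\delta\varepsilon+\sqrt{\delta(4\varepsilon+\varepsilon^2)}\\
&\le 2+4\delta\varepsilon .
\end{aligned}
$$

The last step holds because $\delta\le\delta^2$, so the square root is at most $2+\delta\varepsilon$. As $N$ is independent of the observations, we may average over its values $l$:

$$E|T_N-T_n|\le2+4\,E\left[\frac{(N-n)^2}n+\frac{2m|N-n|}n+\frac{(N-n)^2}{N+1}\right].$$

The first term in brackets has mean $1$, and the second has mean at most $2m/\sqrt n$. Since $P(N=i)/(i+1)=P(N=i+1)/n$, the third has mean at most $E(N-1-n)^2/n=1+1/n\le2$. The total is at most $14+8m/\sqrt n$. $\square$
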